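# On Learning with Rough Integral Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral algorithms use the graph Laplacian of a sample in place of an unknown integral operator. Rosasco, Belkin and De Vito proved that the two are at distance $O(n^{-1/2})$ as operators on an auxiliary reproducing kernel Hilbert space, provided the weight function on a domain of $\mathbb R^d$ has $d+1$ derivatives and is bounded away from zero. We make two contributions.

1. We prove convergence in operator norm for every bounded measurable transition density, with no smoothness, symmetry, pointwise lower bound or geometric assumption. If the density is at most $\kappa$ and the mean in-degree is bounded, the error is $O(\sqrt{\kappa(\tau+\log\kappa)/n})$ with confidence $1-e^{-\tau}$. This is optimal simultaneously in $n$, $\tau$ and $\kappa$.
2. Our auxiliary space depends on the sample. We show that this is unavoidable below smoothness $d/2$, and that the operator norm cannot in general be replaced by the Hilbert-Schmidt norm. Above smoothness $d/2$ we obtain the Hilbert-Schmidt bound on a fixed space.

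**Keywords:** graph Laplacian, empirical operators, spectral convergence, Fredholm determinants

## 1. Introduction

Spectral clustering, diffusion maps and related methods compute eigenvectors of a matrix built from a sample and a weight function $W$. A convenient way to analyze them is to realize the matrix and its population limit as operators $A_n$ and $A$ on one Hilbert space and to bound $\|A_n-A\|$. Perturbation theory then controls all isolated eigenvalues and their spectral projections on a single event. We ask what this approach requires of $W$.

Koltchinskii and Giné (2000) studied the spectra of empirical kernel matrices. For normalized Laplacians with a continuous weight bounded away from zero, von Luxburg et al. (2008) proved spectral convergence through collective compactness (Anselone, 1971), which does not give convergence in norm. Norm convergence is Theorem 15 of Rosasco et al. (2010). It states that if $X\subset\mathbb R^d$ is a bounded regular domain and $W\in C_b^{d+1}(X\times X)$ is symmetric with $W\ge c>0$, then
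$$\|A_n-A\|_{HS}\le C\sqrt{\tau/n}\tag{1}$$
with confidence $1-2e^{-\tau}$, on the Sobolev space of order $\lfloor d/2\rfloor+1$. The authors suggest that a lower bound on the degree might replace the one on $W$, so as to cover localized weights. Later analyses, such as Schiebinger et al. (2015), Zhao et al. (2023) and Wahl (2024), work with positive definite kernels.

Another group of papers weakens the regularity assumptions and estimates spectral quantities directly. Dias (2026) treats a symmetrized Laplacian with discontinuous weights and degree bounded below. Given polynomial covering numbers and a polynomial integrated modulus of continuity, he obtains the rate $\sqrt{\log n/n}$ for eigenfunctions in the uniform norm. Divol (2026) treats continuous radial weights under doubling and Poincaré conditions. For simple eigenvalues at the bottom of the spectrum he obtains relative error bounds, which are finer than what an absolute operator bound yields. For unnormalized bounded symmetric kernels, Swartworth and Woodruff (2025) give eigenvalue bounds that are sharp up to logarithms, and Aalipur (2026) gives limit laws. To our knowledge, no norm bound on $A_n-A$ is known for general measurable weights.

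Our main result, Theorem 4, provides one. It holds on a general probability space, allows directed and localized weights, has no factor $\log n$, and has the optimal dependence on the degree of localization. It differs from (1) in using the operator norm and a sample-dependent space, and Propositions 12 and 13 show that both changes are forced. Theorem 7 gives (1) itself, on the same Sobolev space, with $\lfloor d/2\rfloor+1$ weak derivatives in one variable and only the degree bounded below.

The proof shows that the powers of $A_n-A$ decay as if its norm were of order $n^{-1/2}$, and then applies the renorming of Rota (1960). Moments of multiple empirical integrals (see Major, 2013) control the first few powers but grow too fast afterwards. We recover the missing cancellation from the determinant expansion of Fredholm (1903). Bounding a random spectral radius through a characteristic polynomial is an idea used for matrices with independent entries by Bordenave et al. (2022). The new estimate that makes it sharp here is Lemma 2.

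Section 2 collects the tools. Section 3 bounds the powers of an integral operator taken against the centered empirical measure. Section 4 treats the graph Laplacian. The lower bounds are proved in Appendix A.

## 2. Notation and Preliminaries

Let $(X,\rho)$ be a probability space with countably generated $\sigma$-algebra, and let $x_1,\dots,x_n$ be i.i.d. with law $\rho$. We write
$$\rho_n=\frac1n\sum_{i=1}^n\delta_{x_i},\qquad \nu=\rho_n-\rho,\qquad \mu=\rho_n+\rho .$$
The norms of the complex spaces $L^2(\rho)$ and $L^2(\mu)$ are $\|\cdot\|_\rho$ and $\|\cdot\|_\mu$. A bounded function also denotes the operator of multiplication by it. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

### 2.1 Operator theory

We use standard facts on Riesz projections (Kato, 1966). If $U,V$ are bounded and $VU$ is compact, then $UV$ and $VU$ have the same nonzero eigenvalues with the same algebraic multiplicities. For $z\ne0$ outside their spectra,
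$$(z-UV)^{-1}=z^{-1}\big(I+U(z-VU)^{-1}V\big).\tag{2}$$
The eigenvalues of a Hilbert-Schmidt operator $U$ satisfy Schur's inequality $\sum_j|\lambda_j|^2\le\|U\|_{HS}^2$.

### 2.2 Determinants

Hadamard's inequality bounds the modulus of a determinant by the product of the Euclidean norms of its columns. Andréief's identity states that, for bounded measurable functions,
$$\det\Big[\int\varphi_p\psi_q\,d\nu\Big]_{p,q\le J}=\frac1{J!}\int\det[\varphi_p(z_s)]\,\det[\psi_q(z_s)]\,d\nu^{J}(z).\tag{3}$$
For a bounded kernel $k$ and a bounded function $f$, put $d_0=1$, $\Psi_0=f$ and
$$d_j=\frac1{j!}\int\det[k(z_p,z_q)]\,d\nu^j,\qquad 
\Psi_j(x)=\frac1{j!}\int\det\begin{pmatrix}f(x)&k(x,z_q)\\ f(z_p)&k(z_p,z_q)\end{pmatrix}d\nu^j,$$
where $1\le p,q\le j$. Let $Uf=\int k(\cdot,y)f(y)\,d\nu(y)$. Expansion along the first row gives Fredholm's recursion $\Psi_j=d_jf-U\Psi_{j-1}$. Hence
$$\Psi_j=\sum_{s=0}^j(-1)^sd_{j-s}U^sf.\tag{4}$$

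### 2.3 Reproducing kernel Hilbert spaces and concentration

Let $\Phi$ be a bounded linear map from a Hilbert space into the bounded functions on $X$. With the quotient norm, its range is a reproducing kernel Hilbert space (RKHS). Its kernel satisfies $K(x,x)=\sum_j|\Phi e_j(x)|^2$ for any orthonormal basis $(e_j)$.

Write $\|\cdot\|_K$ for the norm of the RKHS with kernel $K$. Then $\|\varphi f\|_{GK}\le\|\varphi\|_G\|f\|_K$, and $\|f\|_K\le\|f\|_G$ whenever $K-G$ is positive definite (Aronszajn, 1950).

If $\xi_1,\dots,\xi_n$ are independent and centered in a separable Hilbert space, with $\|\xi_i\|\le M$, then with confidence $1-2e^{-\tau}$ (Pinelis, 1992)
$$\Big\|\frac1n\sum_i\xi_i\Big\|\le M\sqrt{2\tau/n}.\tag{5}$$

## 3. Integral Operators Defined by a Measurable Kernel

Let $\kappa\ge1$, and let $b,g$ be real measurable kernels such that, for all $x,y$,
$$|b(x,y)|\le g(x,y)=g(y,x)\le\kappa,\qquad \int g(x,y)\,d\rho(y)\le1.\tag{6}$$
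Define operators on $L^2(\mu)$ and a function $h$ by
$$Bf=\int b(\cdot,y)f(y)\,d\mu(y),\qquad Tf=\int b(\cdot,y)f(y)\,d\nu(y),\qquad h=T1 .$$
Since $|d\nu/d\mu|\le1$, we have $\|T^k\|\le\|T^{k-1}B\|$. Given $\tau\ge1$, set
$$r=\lceil\tau+\log\kappa\rceil+1,\qquad\theta=\sqrt{\kappa r/n}.\tag{7}$$
In particular $r\ge2$ and $\kappa\le e^r$.

**Theorem 1** *There is a universal $C_1\ge1$ such that, if $\theta\le1/C_1$, then with confidence $1-e^{-r}$, for all $k\ge0$ and $i\in\{0,1,2\}$,*
$$\|T^kh^iB\|\le C_1(C_1\theta)^{k+i},\qquad \|T^kh^iB\|_{HS}\le C_1\sqrt\kappa\,(C_1\theta)^{k+i}.\tag{8}$$

The proof rests on two lemmas about the integrands produced by Hadamard's inequality.

### 3.1 Moments of dominated integrands

Let $J\ge1$ be an integer. Call a measurable $F:X^N\to\mathbb R$ *$J$-dominated* if, for some ordering of its variables, there are sets $P_u\subset\{1,\dots,u-1\}$ with $|P_u|\le J$ such that
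$$|F(z)|\le\prod_{u=1}^N\phi_u,\qquad 
\phi_u=\begin{cases}1&\text{if }P_u=\emptyset,\\[2pt] \big(\frac1J\sum_{v\in P_u}g(z_v,z_u)^2\big)^{1/2}&\text{otherwise.}\end{cases}$$
Indices with $P_u=\emptyset$ are called *roots*. A product of $J$-dominated functions of disjoint sets of variables is $J$-dominated. A product of factors $b$ along the edges of a forest is $1$-dominated.

For a partition $\pi$ of $\{1,\dots,N\}$, let $I(\pi)$ be the integral of $|F|$ when the variables in each block are set equal and different blocks are independent with law $\rho$.

**Lemma 2** *If $F$ is $J$-dominated and $\pi$ has $s$ singletons, then*
$$I(\pi)\le9^N\kappa^{N-|\pi|}\min\{J,\kappa\}^{s/2}.$$

**Proof** For a non-root $u$, let $\ell_u=J^{-1}\sum_{v\in P_u}g(z_v,z_u)$. Then
$$\phi_u\le\kappa,\qquad\phi_u\le\sqrt{\kappa\ell_u},\qquad\phi_u\le\sqrt J\,\ell_u .$$
It follows that $\phi_u\le\min\{J,\kappa\}^{1/2}(1+\ell_u)$. For two non-roots $u,u'$ we also have
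$$\phi_u\phi_{u'}\le\kappa\big(\ell_u+\min\{1,J\ell_u/\kappa\}\,\ell_{u'}\big).\tag{9}$$
Indeed, if $J\ell_u\ge\kappa$, bound the left side by $\kappa\sqrt{\ell_u\ell_{u'}}$. Otherwise bound it by $\ell_u\sqrt{J\kappa\ell_{u'}}\le\ell_u(\kappa+J\ell_{u'})$.

A block of size $t$ containing a root contributes at most $\kappa^{t-1}$ to $\prod\phi_u$. In any other block of size $t\ge2$, apply (9) to its two smallest elements $u<u'$ and bound the remaining factors by $\kappa$. After extracting $\kappa^{N-|\pi|}\min\{J,\kappa\}^{s/2}$, each block is left with the factor $1$, the factor $1+\ell_u$, or the bracket in (9). We show that the product of these factors has integral at most $9^N$.

Expand the product, leaving the minima unexpanded. Each term is described by a *configuration*, which gives each block at most one arrow. An arrow of type 1 points to an index in $P_u$, where $u$ is the smallest element of the block. An arrow of type 2 points to an index in $P_{u'}$. Every arrow carries a factor $g/J$, and an arrow of type 2 also carries $\min\{1,J\ell_u/\kappa\}$.

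The arrows define a multigraph on the blocks. Each component is either a tree with one arrowless block, or has an arrow at every block and exactly one cycle, possibly a loop. We claim that a configuration with $p$ arrows and $q$ cycles has integral at most $J^{-(p-q)}$.

In a cyclic component, consider the block containing the smallest index $u$ of the component. Its arrow has type 2, because an arrow of type 1 would point to a smaller index. Bound its minimum by
$$J\ell_u/\kappa=\kappa^{-1}\sum_{v\in P_u}g(z_v,z_u).$$
Delete one arrow of the cycle, using $g\le\kappa$. The factors $\kappa$ and $\kappa^{-1}$ cancel. Do this in every cyclic component, bound all other minima by $1$, and expand the $q$ new sums. Each new edge joins a component to one with a strictly smaller least index. We therefore obtain at most $J^q$ products of $g$ along forests, each with coefficient $J^{-p}$. Integrating out leaves and using (6), each forest has integral at most $1$. This proves the claim.

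The deletions leave an acyclic configuration with $p-q$ arrows and the same components. In a component containing $N'$ indices, there are at most $1+2N'\le3^{N'}$ ways to leave it unchanged or restore a deleted arrow. So each acyclic configuration arises from at most $3^N$ configurations. Finally, each block has at most $2J$ possible arrows, so the sum of $J^{-\#\text{arrows}}$ over all configurations is at most $3^N$. ■

**Lemma 3** *Let $F$ be $J$-dominated and $N\kappa\le n$. If any $k$ of its variables are integrated against $\nu$ and the others against $\mu$, then*
$$\Big|\mathbb E\int F\,d\nu^k\,d\mu^{N-k}\Big|\le C^NJ^{(N-k)/2}\Big(\frac{N\kappa}n\Big)^{k/2}.$$

**Proof** The right side is nonincreasing in $k$, and $\mu=2\rho+\nu$. At the cost of a factor $3^N$, we may therefore replace $\mu$ by $\rho$. The case $k=0$ is then Lemma 2.

For $k\ge1$, substitute $\nu=n^{-1}\sum_i(\delta_{x_i}-\rho)$ in each of the $k$ variables. A term in which some sample index occurs exactly once has mean zero. Every other term determines a partition $\pi$ of these $k$ variables without singletons, and each $\pi$ arises from at most $n^{|\pi|}$ terms.

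Expand such a term into $2^k$ summands by choosing $\delta_{x_i}$ or $\rho$ in each variable. The mean of a summand is bounded in modulus by $I(\pi')$, where $\pi'$ is obtained from $\pi$ by detaching some elements as singletons and adding the other $N-k$ variables as singletons. Consider a block of $\pi$ of size $t\ge2$. In the bound of Lemma 2 it contributes at most $\kappa^{t'-1+(t-t')/2}$ if $t'\ge2$ of its elements stay together, and at most $\kappa^{t/2}$ otherwise. Both are at most $\kappa^{t-1}$. Thus
$$I(\pi')\le9^NJ^{(N-k)/2}\kappa^{k-|\pi|}.$$
There are at most $v^k/v!\le e^vN^{k-v}$ partitions with $v$ blocks, and $v\le k/2$. Hence
$$\sum_\pi(\kappa/n)^{k-|\pi|}\le\sum_{1\le v\le k/2}e^v(N\kappa/n)^{k-v}\le e^k(N\kappa/n)^{k/2},$$
which gives the result. ■

### 3.2 Bounds on all powers

**Proof** [of Theorem 1] We take $\theta$ smaller than a suitable universal constant and treat three ranges of $k$.

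*Step 1: $k<2r$.* Let $M=T^kh^iB$ and $D=k+i$. With $z_0=x$, the kernel of $M$ with respect to $\mu$ is
$$M(x,y)=\int\prod_{s=1}^kb(z_{s-1},z_s)\prod_{s=1}^ib(z_k,w_s)\;b(z_k,y)\,d\nu^k(z)\,d\nu^i(w).\tag{10}$$
The integrand is a product along a tree. Let $p=\lceil r/(D+1)\rceil$ and $N=2p(D+1)$, so that $2r\le N\le8r$.

Both $\operatorname{Tr}[(M^*M)^p]$ and $[\operatorname{Tr}M^*M]^p$ are integrals in $2pD$ variables against $\nu$ and $2p$ variables against $\mu$. The graph of the first has one cycle, and the graph of the second has $p$ disjoint cycles. Deleting one edge from each cycle costs $\kappa$ per cycle and leaves a forest. Lemma 3 with $J=1$, together with $\kappa\le e^N$, gives
$$\mathbb E\|M\|^{2p}\le C^N\theta^{2pD},\qquad\mathbb E\|M\|_{HS}^{2p}\le\kappa^pC^N\theta^{2pD}.$$
By Markov's inequality, each bound in (8) fails with probability at most $t^{-2r}$ if its constant is taken to be $tC$, where $t\ge1$. There are $12r$ bounds in this range. For a large universal $t$, they all hold outside an event of probability $e^{-r}/2$.

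*Step 2: $k\le rj_0$, where $j_0=\lceil1/\theta\rceil$.* Fix $0\le l<r$ and $i\le2$, and now let $M=T^lh^iB$. Apply Section 2.2 to the kernel of $T^{r-1}B$, so that $U=T^r$, and to $f=T^{r-1}M(\cdot,y)$. We regard $\Psi_j$ as a kernel in $(x,y)$. Then (4) reads
$$\Psi_j=\sum_{s=0}^j(-1)^sd_{j-s}\,T^{rs+r-1}M.\tag{11}$$
Put $D_j=jr+r-1+l+i$. We claim that, for $1\le j\le j_0$,
$$\mathbb E\,d_j^2\le(C\theta)^{2jr},\qquad\mathbb E\|\Psi_j\|_{HS}^2\le(C\theta)^{2D_j}.\tag{12}$$

For tuples $\mathbf z,\mathbf z'$ of equal length, write $[\mathbf z,\mathbf z']=\det[b(z_p,z'_q)]$. Applying (3) $r-1$ times gives
$$d_j=\frac1{(j!)^r}\int[\mathbf z^0,\mathbf z^1]\cdots[\mathbf z^{r-2},\mathbf z^{r-1}]\,[\mathbf z^{r-1},\mathbf z^0]\,d\nu^{jr}.$$
Use Hadamard's inequality on every determinant, bounding the last one by $j^{j/2}\kappa^j$. The integrand is then $j^{jr/2}\kappa^j$ times a $j$-dominated function. Its roots are the entries of $\mathbf z^0$, and for an entry of $\mathbf z^s$ with $s\ge1$ the set $P_u$ consists of the entries of $\mathbf z^{s-1}$. Apply Lemma 3 to two copies of the integrand, with $N=k=2jr$. This is allowed because $N\kappa/n=2j\theta^2\le1$. We get
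$$\mathbb E\,d_j^2\le\frac{j^{jr}\kappa^{2j}}{(j!)^{2r}}\,C^{2jr}(2j\theta^2)^{jr}.$$
Since $j!\ge(j/e)^j$ and $\kappa\le e^r$, the first part of (12) follows.

For the second part, let $J=j+1$, $D=D_j$ and $\mathbf z^0=(x,z_1,\dots,z_j)$. The same use of (3), now with tuples of length $J$, gives
$$\Psi_j(x,y)=\frac J{(J!)^r}\int[\mathbf z^0,\mathbf z^1]\cdots[\mathbf z^{r-2},\mathbf z^{r-1}]\,
\det\big[M(z^{r-1}_p,y)\ \big|\ b(z^{r-1}_p,z_q)\big]\,d\nu^{Jr-1}.$$
Expand the last determinant along its first column and insert (10). This produces $J$ integrals, each in $D$ variables against $\nu$ and each containing a minor bounded by $J^{J/2}\kappa^J$.

Square one of these integrals and integrate $x,y$ against $\mu$. Bound one of the two edges at $y$ by $\kappa$. Each of the other $2(l+i)+1$ edges coming from (10) attaches a new variable $u$ to an earlier one, and is at most $\sqrt J\phi_u$ with $|P_u|=1$. The determinants are treated as before. The integrand is therefore $J^{D+2}\kappa^{2J+1}$ times a $J$-dominated function of $N=2D+2\le4Jr$ variables. Here $N\kappa/n\le4J\theta^2\le1$. By Cauchy-Schwarz and Lemma 3,
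$$\mathbb E\|\Psi_j\|_{HS}^2\le\frac{J^4}{(J!)^{2r}}\,J^{D+2}\kappa^{2J+1}\,C^NJ\,(4J\theta^2)^D .$$
Now $J^{2D+7}/(J!)^{2r}\le e^{2Jr}J^{2r+9}\le C^{Jr}$, while $\kappa^{2J+1}\le e^{3Jr}$ and $Jr\le2D$. This proves (12).

Let $\lambda=tC\theta$. By Markov's inequality,
$$|d_j|\le\lambda^{jr},\qquad\|\Psi_j\|_{HS}\le\lambda^{D_j}$$
for all $1\le j\le j_0$ and all $l,i$, outside an event of probability $(3r+1)\sum_{j\ge1}t^{-2jr}$. This is at most $e^{-r}/2$ for a large universal $t$.

Put $u_j=\lambda^{-D_j}\|T^{rj+r-1}M\|_{HS}$. Since $r-1+l<2r$ and $\sqrt\kappa\le e^{D_0}$, Step 1 gives $u_0\le1$ after enlarging $t$. By (11), $u_j\le1+\sum_{s<j}u_s$, so $u_j\le2^j$. As $j$ and $l$ vary, we obtain
$$\|T^kh^iB\|_{HS}\le(2\lambda)^{k+i}\qquad\text{for } r-1\le k\le rj_0.$$

*Step 3: all $k$.* On the intersection of the two events, (8) holds for $k\le k_0=rj_0$ with some universal constant $C_2$. Since $2^{k_0}\ge1/\theta$,
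$$\|T^{k_0}\|\le\|T^{k_0-1}B\|\le\theta^{-1}(C_2\theta)^{k_0}\le(2C_2\theta)^{k_0}.$$
Writing $k=qk_0+k'$ with $0\le k'<k_0$ gives (8) for every $k$, with any $C_1\ge2C_2$. ■

## 4. Asymmetric Graph Laplacian

Let $W:X\times X\to[0,\infty)$ be measurable, with degree $m(x)=\int W(x,y)\,d\rho(y)\in(0,\infty)$. The associated random walk has transition density $a(x,y)=W(x,y)/m(x)$.

**Assumption A** *The transition density is bounded. We put*
$$\kappa=\sup_{x,y}a(x,y),\qquad\beta=\sup_y\int a(x,y)\,d\rho(x).$$

The quantity $\beta$ is the largest mean in-degree of the walk, and $1\le\beta\le\kappa$. The assumption holds whenever $W$ is bounded and $m$ is bounded away from zero. For symmetric weights, $\beta\le\sup m/\inf m$. For example, suppose $W(x,y)$ indicates that $x$ and $y$ lie within a given distance, and all balls of that radius have mass of order $v$. Then $\kappa$ is of order $1/v$ and $\beta$ is of order one.

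### 4.1 Extension operators

Let $\mathbf W_{ij}=W(x_i,x_j)/n$, let $\mathbf D$ be the diagonal matrix of its row sums, and let $\mathbf L=\mathbf I-\mathbf D^{-1}\mathbf W$. Define
$$Af(x)=\int a(x,y)f(y)\,d\rho(y),\qquad A_nf(x)=\frac{\sum_iW(x,x_i)f(x_i)}{\sum_iW(x,x_i)},$$
with $0/0=0$, and put $\mathbb L=I-A$ and $\mathbb L_n=I-A_n$. Both $A$ and $A_n$ map $L^2(\mu)$ boundedly into the everywhere defined bounded measurable functions, and $A$ does so from $L^2(\rho)$ as well.

We have $A_n=E_nR_n$, where $R_n$ is restriction to the sample and $E_n$ is the weighted average above. If $\mathbf D$ is invertible, then $R_nE_n=\mathbf D^{-1}\mathbf W$. Hence, on any RKHS containing the range of $A_n$, the operator $\mathbb L_n$ has the same eigenvalues $\hat\sigma\ne1$ as $\mathbf L$, with the same multiplicities. An eigenvector $\hat u$ corresponds to its Nyström extension $\hat v=E_n\hat u/(1-\hat\sigma)$.

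We will also use
$$\tilde A_nf=\int a(\cdot,y)f(y)\,d\rho_n(y),\qquad\eta=\int a(\cdot,y)\,d\nu(y),\qquad\Delta=A_n-A .$$
These satisfy
$$(1+\eta)A_n=\tilde A_n,\qquad(1+\eta)\Delta=\tilde A_n-A-\eta A.\tag{13}$$

### 4.2 Graph Laplacian convergence for measurable weight functions

**Theorem 4** *There is a universal constant $C_0$ with the following property. Let Assumption A hold, let $\tau\ge1$, and suppose that*
$$\varepsilon:=C_0\beta^2\sqrt{\frac{\kappa(\tau+\log\kappa)}n}\le1 .$$
*Then, with confidence $1-e^{-\tau}$, the matrix $\mathbf D$ is invertible and there is an RKHS $\mathcal H$ of bounded measurable functions on $X$, depending on the sample, such that:*

1. *$\mathcal H$ contains the ranges of $A$ and $A_n$, and $\|Af\|_{\mathcal H}\le\|f\|_\rho$ for all $f\in L^2(\rho)$.*
2. *$\|f\|_\mu\le C_0\beta\|f\|_{\mathcal H}$ for all $f\in\mathcal H$, and the kernel of $\mathcal H$ satisfies $\int K(x,x)\,d\mu(x)\le C_0^2\beta^2\kappa$.*
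3. *In the operator norm of $\mathcal H$,*
$$\|\mathbb L_n-\mathbb L\|_{\mathcal H,\mathcal H}=\|A_n-A\|_{\mathcal H,\mathcal H}\le\varepsilon .$$

Items 1 and 2 tie $\mathcal H$ to $L^2(\rho)$ with constants that depend on neither $n$ nor the sample. This is what makes item 3 usable in perturbation theory.

We prepare the proof with two lemmas. Define $r,\theta$ by (7). Since $r\le3(\tau+\log\kappa)$, we have $\beta^2\theta\le\sqrt3\,\varepsilon/C_0$, which is as small as we wish for large $C_0$. The empirical degree may be small at some points, so we first show that such points are rare.

**Lemma 5** *Let $Z=\{x:\eta(x)<-1/2\}$. If $\theta$ is below a universal constant, then $n\mu(Z)\le\theta^4$ with confidence $1-e^{-r}$.*

**Proof** For fixed $x$, the variables $a(x,x_i)$ lie in $[0,\kappa]$ and have mean one. Chernoff's bound gives $\mathrm P(x\in Z)\le e^{-n/(8\kappa)}$. For a sample point, condition on it and drop its own nonnegative term. As $n\ge3$, we have $n/2\le\frac34(n-1)$, so $\mathrm P(x_1\in Z)\le e^{-(n-1)/(32\kappa)}$. Thus $\mathbb E\mu(Z)\le2e^{-n/(48\kappa)}$.

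Since $n=\kappa r/\theta^2\le e^{2r}/\theta^2$, Markov's inequality bounds the failure probability by $2e^{2r}\theta^{-6}e^{-r/(48\theta^2)}$. This is at most $e^{-r}$ for small $\theta$. ■

The kernels $b=a/(2\beta)$ and $g(x,y)=b(x,y)+b(y,x)$ satisfy (6). We apply Theorem 1 to them and put
$$\Lambda=2\beta C_1,\qquad\omega=\Lambda\theta,\qquad\zeta=4\Lambda\omega .$$
For $C_0$ large, $\omega\le\zeta\le\varepsilon/4$.

**Lemma 6** *On the events of Theorem 1 and Lemma 5, for all $k\ge0$,*
$$\|\Delta^k\|\le\theta^{-1}(2\zeta)^k,\qquad\|\Delta^kA\|\le\Lambda(2\zeta)^k,\qquad\|\Delta^kA\|_{HS}\le\Lambda\sqrt\kappa\,(2\zeta)^k,$$
*where $\Delta$ acts on $L^2(\mu)$ and $A$ maps $L^2(\rho)$ to $L^2(\mu)$.*

**Proof** Let $T_1=2\beta T=\tilde A_n-A$ and $B_1=2\beta B$, and note that $\eta=2\beta h$. Theorem 1 gives
$$\|T_1^k\eta^iB_1\|\le\Lambda\omega^{k+i},\qquad\|T_1^kB_1\|_{HS}\le\Lambda\sqrt\kappa\,\omega^k,\qquad\|T_1^k\|\le\theta^{-1}\omega^k.\tag{14}$$
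Each of $A$ and $\tilde A_n$ equals $B_1$ composed on the right with a contraction, namely multiplication by $d\rho/d\mu$ or $d\rho_n/d\mu$. Using the first identity of (13) twice,
$$\Delta=T_1+S,\qquad S=-\eta\tilde A_n+\eta^2A_n .$$
Outside $Z$ we have $|A_nf|\le2B_1|f|$. On $Z$ we have $|\eta|\le1$ and $|A_nf|\le\max_i|f(x_i)|\le\sqrt n\|f\|_\mu$. Therefore
$$\|\eta^2A_n\|\le2\|\eta^2B_1\|+\sqrt{n\mu(Z)}\le3\Lambda\omega^2 .$$
It follows that $\|S\|\le4\Lambda\omega$, and that $\|T_1^kS\|\le(\Lambda+3\Lambda^2)\omega^{k+1}$ for $k\ge1$. Hence $\|T_1^kS\|\le\zeta^{k+1}$ for every $k\ge0$.

Expand $(T_1+S)^k$ into $2^k$ words, and write each word as
$$(T_1^{k_1}S)\cdots(T_1^{k_s}S)\,T_1^{k'}.$$
Bound each bracket as above. Bound the last factor, with or without $A$ appended, by (14). This gives the three estimates. ■

**Proof** [of Theorem 4] The two events hold together with probability at least $1-2e^{-r}\ge1-e^{-\tau}$. On them $\mu(Z)<1/n$, so no sample point lies in $Z$ and $\mathbf D$ is invertible.

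Choose $t>0$ so that $t\|A_n\|_{HS}\le\theta$ on $L^2(\mu)$. On $\mathcal E=L^2(\rho)\oplus L^2(\mu)$, define $V(f,f')=Af+tA_nf'$. By Lemma 6, as maps into $L^2(\mu)$,
$$\|\varepsilon^{-k}\Delta^kV\|\le2\Lambda\,2^{-k},\qquad\|\varepsilon^{-k}\Delta^kV\|_{HS}\le2\Lambda\sqrt\kappa\,2^{-k}.\tag{15}$$
For a square summable sequence in $\mathcal E$, set
$$\Phi(\varphi_0,\varphi_1,\dots)=\sum_{k\ge0}\varepsilon^{-k}\Delta^kV\varphi_k .$$
Both $V$ and $\Delta$ map boundedly into the bounded functions. Together with (15), this shows that the series converges uniformly on $X$ and that $\Phi$ is bounded for the supremum norm. Let $\mathcal H$ be the range of $\Phi$ with the quotient norm.

Item 1 follows by using only $\varphi_0$. Item 2 follows from (15), because $\int K(x,x)\,d\mu$ is the squared Hilbert-Schmidt norm of $\Phi$ as a map into $L^2(\mu)$. Finally,
$$\Delta\Phi(\varphi_0,\varphi_1,\dots)=\varepsilon\,\Phi(0,\varphi_0,\varphi_1,\dots),$$
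and the shift is an isometry. This proves item 3. ■

### 4.3 Hilbert-Schmidt convergence on a fixed space

For more regular weights the space can be chosen before the sample is drawn. No assumption involving the empirical degree is needed.

**Assumption A1** *There is a separable RKHS $\mathcal G$ of measurable functions, with kernel satisfying $G(x,x)\le1$, such that $\|a(\cdot,y)\|_{\mathcal G}\le Q$ for all $y$.*

**Theorem 7** *Let Assumption A1 hold, and let $\mathcal H$ be the RKHS with kernel $K=(1-G/2)^{-1}$. If $n\ge64Q^2\tau$, then with confidence $1-4e^{-\tau}$ both $A$ and $A_n$ are Hilbert-Schmidt operators on $\mathcal H$, and*
$$\|A_n-A\|_{HS}\le28\,Q^2\sqrt{\tau/n}.$$

**Proof** We use a standard property of kernels of this form (see Agler and McCarthy, 2002). Since $K=\sum_{j\ge0}(G/2)^j$, both $K-G/2$ and $K-GK/2=1$ are positive definite, and $K(x,x)\le2$. By Section 2.3,
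$$\|\varphi\|_{\mathcal H}\le\sqrt2\|\varphi\|_{\mathcal G},\qquad\|\varphi f\|_{\mathcal H}\le\sqrt2\|\varphi\|_{\mathcal G}\|f\|_{\mathcal H}.\tag{16}$$
The operators $f\mapsto f(y)a(\cdot,y)$ thus have Hilbert-Schmidt norm at most $2Q$. Their means under $\rho$ and $\rho_n$ are $A$ and $\tilde A_n$. Two applications of (5) give
$$\|\tilde A_n-A\|_{HS}\le4Q\sqrt{2\tau/n},\qquad\|\eta\|_{\mathcal G}\le2Q\sqrt{2\tau/n}.$$
By (16), multiplication by $\eta$ has norm at most $4Q\sqrt{\tau/n}\le1/2$ on $\mathcal H$. Now (13) gives $\|\Delta\|_{HS}\le2(4\sqrt2\,Q+8Q^2)\sqrt{\tau/n}$, and $Q\ge\kappa\ge1$. ■

**Remark 8** Let $X\subset\mathbb R^d$ be a bounded Lipschitz domain and $s=\lfloor d/2\rfloor+1$. The Sobolev space $H^s$ is an algebra with bounded kernel, and it contains the reciprocal of each of its elements that is bounded below by a positive constant. Suppose that
$$\sup_y\|W(\cdot,y)\|_{H^s}<\infty,\qquad\inf m>0.$$
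Then $1/m\in H^s$, and the proof applies with $\mathcal G=\mathcal H=H^s$ and other constants in (16). We obtain (1) for $n\ge C\tau$, with constants depending on $W$, $m$ and $X$. Under the hypotheses of Rosasco et al. (2010) the range $n<C\tau$ is trivial, since $\|A_n\|_{HS}$ is then uniformly bounded. Their theorem is therefore a special case.

### 4.4 Bounds on eigenvalues and spectral projections

We return to Assumption A and work on the event of Theorem 4. Let $\Gamma$ be a simple closed rectifiable curve of length $|\Gamma|$ that has $0$ in its exterior and avoids the spectrum of $A$ on $L^2(\rho)$. Define the deterministic number $\delta$ by
$$\delta^{-1}=\sup_{z\in\Gamma}\frac{1+C_0\beta\,\|(z-A)^{-1}\|_{L^2(\rho),L^2(\rho)}}{|z|}.$$

**Proposition 9** *Suppose $\Gamma$ encloses $q$ eigenvalues of $A$, counted with algebraic multiplicity, and $\varepsilon\le\delta/2$. Then $\Gamma$ encloses exactly $q$ eigenvalues of $\mathbf I-\mathbf L$. The corresponding spectral projections $P$ of $A$ and $\hat P$ of $A_n$ on $\mathcal H$ satisfy*
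$$\|\hat P-P\|_{\mathcal H,\mathcal H}\le\frac{|\Gamma|\,\varepsilon}{\pi\delta^2},\qquad\|\hat P-P\|_{HS}\le\sqrt{2q}\,\frac{|\Gamma|\,\varepsilon}{\pi\delta^2}.$$

**Proof** Apply Section 2.1 to $A:L^2(\rho)\to\mathcal H$ and the natural map $\mathcal H\to L^2(\rho)$. It shows that $P$ has rank $q$. By (2) and items 1 and 2 of Theorem 4, $\|(z-A)^{-1}\|_{\mathcal H,\mathcal H}\le1/\delta$ on $\Gamma$.

By item 3, the resolvent of $A+t\Delta$ has norm at most $2/\delta$ on $\Gamma$ for all $t\in[0,1]$. The Riesz projections vary continuously in $t$, so they have constant rank. The resolvents at $t=0$ and $t=1$ differ by at most $2\varepsilon/\delta^2$, and integration over $\Gamma$ gives the first bound. The second follows because $\hat P-P$ has rank at most $2q$. ■

For symmetric weights the constants can be expressed through a spectral gap.

**Proposition 10** *Let $W$ be symmetric with $\chi=\sup m/\inf m<\infty$. Let $\sigma\ne1$ be an eigenvalue of $\mathbb L$ of multiplicity $q$, and let $\gamma$ be its distance from the set consisting of $1$ and the other eigenvalues. Suppose that*
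$$t_0:=\frac{8C_0\chi^{3/2}\varepsilon}{|1-\sigma|}\le\frac\gamma2 .$$
*Then $\mathbf L$ has exactly $q$ eigenvalues within $\gamma/2$ of $\sigma$, and they all lie within $t_0$ of $\sigma$. If $\hat v$ is the Nyström extension of an eigenvector for one of them, there is a function $u$ with $\mathbb Lu=\sigma u$ and*
$$\|\hat v-u\|_\rho\le\frac{t_0}\gamma\,\|\hat v\|_\rho,\qquad \|\hat v\|_\rho\neq0 .$$

**Proof** The operator $A$ is a self-adjoint contraction on $L^2(m\rho)$. Put $\lambda=1-\sigma$. On the circle of radius $t\le\gamma/2$ about $\lambda$, its resolvent on $L^2(\rho)$ has norm at most $\sqrt\chi/t$, and $|z|\ge|\lambda|/2$. Hence $\delta\ge|\lambda|t/(4C_0\chi^{3/2})$. Proposition 9 with $t=t_0$ and $t=\gamma/2$ gives the first assertion.

Let $A_n\hat v=\hat\lambda\hat v$, so that $\hat\lambda\hat v=A\hat v+\Delta\hat v$. Since $|\hat\lambda|\ge|\lambda|/2$ and $\varepsilon\le|\lambda|/4$, items 1 and 3 give $0<\|\hat v\|_{\mathcal H}\le4\|\hat v\|_\rho/|\lambda|$. Items 2 and 3 then give
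$$\|(A-\hat\lambda)\hat v\|_\rho\le4C_0\chi\varepsilon\|\hat v\|_\rho/|\lambda| .$$
Let $u$ be the orthogonal projection of $\hat v$ in $L^2(m\rho)$ onto the eigenspace of $\lambda$. The rest of the spectrum is at distance at least $\gamma/2$ from $\hat\lambda$. Therefore $\|\hat v-u\|_\rho\le(2\sqrt\chi/\gamma)\|(A-\hat\lambda)\hat v\|_\rho$. ■

### 4.5 Optimality

The next three results are proved in Appendix A. The first shows that the dependence of Theorem 4 on $n$, $\tau$ and $\kappa$ is sharp. We make no such claim for the power of $\beta$.

**Proposition 11** *For each integer $q\ge1$ there is a symmetric weight on a finite space, with $\kappa=2q$ and $\beta=3/2$, such that the following holds. If $\tau\ge1$ and $n\ge16q(\tau+\log q)$, then with probability at least $ce^{-\tau}$,*
$$\|A_n-A\|\ge c\sqrt{q(\tau+\log q)/n}$$
*on every normed space of functions containing the range of $A$.*

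The second shows that no Hilbert-Schmidt bound of order $n^{-1/2}$ can have a constant depending only on $\kappa$, even if the space depends on the sample.

**Proposition 12** *For each power of two $N$ there is a symmetric weight on a finite space, with $1\le W\le3$, such that the following holds. For all large $n$, with probability at least $1/2$,*
$$\|A_n-A\|_{HS}\ge c\sqrt{N/n}$$
*on every Hilbert space of functions containing the ranges of $A$ and $A_n$.*

The third determines, for convolution weights, exactly when a fixed space exists. Let $\mathcal A$ be the algebra of functions on the torus $\mathbb T^d$ with absolutely summable Fourier coefficients.

**Proposition 13** *Let $\rho$ be uniform on $\mathbb T^d$ and $W(x,y)=w(x-y)$, with $w$ continuous and positive.*

1. *If $w\in\mathcal A$, then Assumption A1 holds.*
2. *If $w\notin\mathcal A$, let $\mathcal H$ be any fixed separable RKHS of measurable functions that contains the eigenfunctions of $A$ with nonzero eigenvalue. Then for every $n\ge2$, almost surely $A_n$ does not map $\mathcal H$ into itself.*

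By Bernstein's theorem, the first case applies if $w$ is Hölder of order greater than $d/2$. For the second case, take $w=c_0+\sum_{k\ne0}\epsilon_k|k|^{-d}e^{2\pi ik\cdot x}$ with random signs $\epsilon_k=\epsilon_{-k}$. By the Salem-Zygmund inequality (Kahane, 1985), its $j$-th dyadic block almost surely has uniform norm $O(\sqrt j\,2^{-jd/2})$. For large $c_0$, this gives a positive even function that is Hölder of every order below $d/2$ and is not in $\mathcal A$. The same threshold appears in Schölpple and Steinwart (2023), who study which whole function spaces embed in an RKHS.

## Appendix A. Proofs of the Lower Bounds

**Proof** [of Proposition 11] Let $\rho$ be uniform on $\{1,\dots,q\}\times\{0,1\}$. Let $W((i,s),(j,t))=1$ if $i=j$ and $st=0$, and let it be $0$ otherwise. Then $\kappa=2q$ and $\beta=3/2$.

Let $n_i$ be the number of sample points in the $i$-th pair, and $\hat p_i$ the fraction of them equal to $(i,0)$. If $\hat p_i>0$, then on that pair
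$$A=\begin{pmatrix}1/2&1/2\\1&0\end{pmatrix},\qquad A_n=\begin{pmatrix}\hat p_i&1-\hat p_i\\1&0\end{pmatrix}.$$
Thus $A$ is onto, and $\hat p_i-1/2$ is an eigenvalue of $\Delta$.

By Chernoff's bound, all the $n_i$ lie in $[n/(2q),2n/q]$ with probability at least $1/2$. Conditionally on the $n_i$, the variables $n_i\hat p_i$ are independent symmetric binomials. For $0<s\le n_i$ they satisfy
$$\mathrm P\big(\hat p_i-1/2\ge c\sqrt{s/n_i}\big)\ge ce^{-s}$$
(Montgomery-Smith, 1990). Take $s=\tau+\log q$. At least one of these events occurs with conditional probability at least $1-(1-ce^{-\tau}/q)^q\ge ce^{-\tau}/2$. ■

**Proof** [of Proposition 12] Let $X$ consist of a point $*$ of mass $1/2$ and points $(i,\pm1)$, $1\le i\le N$, of mass $1/(4N)$ each. Let $H$ be a symmetric Hadamard matrix of order $N$. Put $W((i,u),(j,v))=2+uvH_{ij}$, and $W=2$ if either argument is $*$. Then $m=2$.

Let $\xi$ be the Gaussian limit of $\sqrt n\,\nu$. By (13), $\sqrt n\Delta$ converges in law to
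$$\Delta_\infty=a\operatorname{diag}(\xi)-\operatorname{diag}(a\xi)A .$$
These operators annihilate constants, and we let them act on the $2N$-dimensional space of functions modulo constants. Put $s_j=\xi(j,1)+\xi(j,-1)$ and $o_j=\xi(j,1)-\xi(j,-1)$. The vectors $s$ and $o$ are independent. The covariance of $s$ is $I/(2N)-\mathbf1\mathbf1^\top/(4N^2)$, which dominates $I/(4N)$. Moreover,
$$\Delta_\infty=\sum_js_jU_j+U(o),\qquad U_jf(i,u)=\tfrac14uH_{ij}\big(f(j,1)-f(j,-1)\big),\quad U_jf(*)=0,$$
where $U(o)$ is linear in $o$.

Let $e_N$ be the $N$-th elementary symmetric function of the eigenvalues. Then $e_N(\Delta_\infty)$ is homogeneous of degree $N$ in $(s,o)$. It is affine in each $s_j$, because $U_j$ has rank one. Setting $o=0$ shows that the coefficient of $s_1\cdots s_N$ is $\det(H/2)$, of modulus $(\sqrt N/2)^N$.

In law, $s=y/(2\sqrt N)+s'$, where $y$ is a standard Gaussian vector independent of $(s',o)$. Given $(s',o)$, the polynomial $e_N(\Delta_\infty)$ is affine in each $y_j$, with top coefficient of modulus $4^{-N}$. Since $\sup_t\mathbb E|y_1-t|^{-1/2}<\infty$, integrating one variable at a time gives $\mathbb E|e_N(\Delta_\infty)|^{-1/2}\le C^N$. Hence $|e_N(\Delta_\infty)|>c^N$ with probability at least $3/4$. For large $n$, it follows that $|e_N(\sqrt n\Delta)|>c^N$ with probability at least $1/2$.

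By Maclaurin's inequality, the eigenvalues $\lambda_j$ of $\Delta$ satisfy
$$|e_N(\sqrt n\Delta)|\le\binom{2N}N\Big(\frac n{2N}\sum_j|\lambda_j|^2\Big)^{N/2}.$$
So $\sum_j|\lambda_j|^2\ge cN/n$. The nonzero eigenvalues are unchanged by restriction to a space containing the range of $\Delta$, and Schur's inequality completes the proof. ■

**Proof** [of Proposition 13] For item 1, take $G(x,y)=\|w\|_{\mathcal A}^{-1}\sum_k|\hat w(k)|e^{2\pi ik\cdot(x-y)}$ and $Q=\|w\|_{\mathcal A}/\hat w(0)$.

For item 2 we use two classical facts. The convolution of two $L^2$ functions lies in $\mathcal A$. By Wiener's lemma, so does the reciprocal of a nowhere vanishing element of $\mathcal A$.

The space $\mathcal H$ contains infinitely many characters. The determinant of $n$ distinct characters evaluated at the sample is a nonzero trigonometric polynomial, so $R_n\mathcal H=\mathbb C^n$ almost surely. If $A_n\mathcal H\subset\mathcal H$, it follows that
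$$f_i=\frac{w(\cdot-x_i)}{\sum_lw(\cdot-x_l)}\in\mathcal H,\qquad i=1,2 .$$
Suppose this has positive probability. Then for some $M$ the set $\Omega$ of samples with $\|f_1\|_{\mathcal H},\|f_2\|_{\mathcal H}\le M$ has positive measure. This set is closed, because balls of an RKHS are closed under pointwise limits.

Write $x_i=y+t_i$ with $t_1=0$. By Fubini's theorem, for a set of $t$ of positive measure, the section $F=\{y:(y+t_i)_i\in\Omega\}$ has positive measure. Fix such a $t$, and write $f_i(x)=\varphi_i(x-y)$. Choose a set $E$ on which $K(x,x)$ is bounded and such that $\rho(E)+\rho(F)>1$. The kernel
$$1_E(x)\varphi_i(x-y)1_F(y)=\big\langle1_F(y)\varphi_i(\cdot-y),\,1_E(x)K(\cdot,x)\big\rangle_{\mathcal H}$$
defines a product of two Hilbert-Schmidt operators, hence a trace class operator on $L^2(\rho)$. Its diagonal entries in the Fourier basis are the Fourier coefficients of $\varphi_i\psi$, where $\psi(u)=\rho(F\cap(E-u))$. Thus $\varphi_i\psi\in\mathcal A$. Since $\psi\in\mathcal A$ and $\psi\ge\rho(E)+\rho(F)-1>0$, we get $\varphi_i\in\mathcal A$. Consequently
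$$w(\cdot-t_2)/w=\varphi_2/\varphi_1\in\mathcal A .$$

The norm of this function in $\mathcal A$ is lower semicontinuous in $t_2$ and finite on a set of positive measure. It is therefore bounded on a measurable set $V$ of positive measure. Integrating over $V$ gives $(w*1_V)/w\in\mathcal A$. This function is positive and $w*1_V\in\mathcal A$, so Wiener's lemma gives $w\in\mathcal A$, a contradiction. ■

## References

B. Aalipur. Distributional limits for eigenvalues of graphon kernel matrices. arXiv:2601.04584, 2026.

J. Agler and J. E. McCarthy. *Pick Interpolation and Hilbert Function Spaces*. American Mathematical Society, 2002.

P. M. Anselone. *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*. Prentice-Hall, 1971.

N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68:337–404, 1950.

C. Bordenave, D. Chafaï, and D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields*, 182:1163–1181, 2022.

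M. Dias. Spectral convergence of empirical integral operators with discontinuous kernels. arXiv:2604.09355, 2026.

V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.

I. Fredholm. Sur une classe d'équations fonctionnelles. *Acta Math.*, 27:365–390, 1903.

J.-P. Kahane. *Some Random Series of Functions*. Cambridge University Press, second edition, 1985.

T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 6:113–167, 2000.

P. Major. *On the Estimation of Multiple Random Integrals and U-Statistics*. Lecture Notes in Mathematics 2079, Springer, 2013.

S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 109:517–522, 1990.

I. Pinelis. An approach to inequalities for the distributions of infinite-dimensional martingales. In *Probability in Banach Spaces, 8*, pages 128–134, 1992.

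L. Rosasco, M. Belkin, and E. De Vito. On learning with integral operators. *J. Mach. Learn. Res.*, 11:905–934, 2010.

G.-C. Rota. On models for linear operators. *Comm. Pure Appl. Math.*, 13:469–472, 1960.

G. Schiebinger, M. J. Wainwright, and B. Yu. The geometry of kernelized spectral clustering. *Ann. Statist.*, 43:819–846, 2015.

M. Schölpple and I. Steinwart. Which spaces can be embedded in reproducing kernel Hilbert spaces? arXiv:2312.14711, 2023.

W. Swartworth and D. P. Woodruff. Tight sampling bounds for eigenvalue approximation. In *Proceedings of SODA*, 2025.

U. von Luxburg, M. Belkin, and O. Bousquet. Consistency of spectral clustering. *Ann. Statist.*, 36:555–586, 2008.

M. Wahl. A kernel-based analysis of Laplacian Eigenmaps. arXiv:2402.16481, 2024.

R. Zhao, S. Xue, and Y. Sun. On uniform consistency of spectral embeddings. arXiv:2304.12551, 2023.
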